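\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{Low-degree hardness implies hardness\\ for adaptive linear measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many adaptive linear measurements of a noisy array are needed to detect a planted signal when computation is free. We prove that in every Gaussian additive model, a lower bound against low-degree polynomials (at a polylogarithmically larger signal strength) implies an unconditional lower bound on this number. For suitably isotropic priors the bound is $mD$ up to logarithms, where $D$ is the degree and $1/m$ is the signal-to-noise ratio of one fixed measurement. As an application we determine, up to logarithms, the adaptive measurement complexity of sparse PCA with independent factors throughout its conjectured hard phase. We do the same for sparse tensor PCA of every order, when the sparsity is at most the square root of the dimension. In all these cases neither adaptivity nor dense measurements improve on reading a fixed block of entries.
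\end{abstract}

\section{Introduction} \label{sec:intro}
We consider the Gaussian additive model, in which one has to distinguish between
\begin{equation} \label{eq:model}
\P_0 : \ Y = G \qquad \text{and} \qquad \P_1 : \ Y = X + G \,.
\end{equation}
Here $G$ is a standard Gaussian vector in $\R^M$, and $X$ is drawn independently from a known, compactly supported prior $\pi$. An algorithm with $N$ \emph{measurements} chooses vectors $A_1, \dots, A_N \in \R^M$ one at a time and receives the exact values $\langle A_t, Y \rangle$. Each $A_t$ may depend in any measurable way on the earlier answers and on private randomness. The \emph{advantage} of the algorithm is the difference between its acceptance probabilities under $\P_1$ and $\P_0$. This model contains entry queries, linear sketches, and all methods that access $Y$ through matrix-vector or tensor-vector products.

How much does adaptivity help? For a dense rank-one $d \times d$ matrix just above the spectral threshold it helps a great deal. Nonadaptive methods need $\Omega(d^2)$ measurements \cite{LW16}, while the power method uses $O(d \log d)$. Kacham and Woodruff \cite{KW23} raised the question for low-rank matrices and tensors and proved tradeoffs that apply to at most logarithmically many rounds. With unlimited rounds, sharp bounds are known for restricted queries: entries of a graph with a planted subgraph \cite{RS20, HMP24}, matrix-vector products \cite{SER18}, and vector contractions in dense tensor PCA \cite{TPCA27}. For general linear queries to planted clique, the bound obtained from communication complexity in \cite{RWYZ21} is polynomially smaller than the cost of subsampling.

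A separate line of work predicts the \emph{computational} difficulty of \eqref{eq:model} from the smallest degree of a polynomial in $Y$ that detects the signal \cite{Hop18, KWB19}. An ongoing problem is to identify classes of algorithms for which this prediction is a theorem \cite{Wein25}. Such results exist for statistical queries in many-sample problems \cite{BBHLS21} and for local Markov chains \cite{BEHSWZ22}.

We connect the two questions. Theorems \ref{thm:general} and \ref{thm:isotropic} turn a low-degree lower bound into a lower bound for all adaptive measurement algorithms. Theorem \ref{thm:sparse} shows that the conversion is sharp for sparse rank-one signals. The statements are in Section \ref{sec:results}, and their proofs are in Sections \ref{sec:censor}, \ref{sec:isotropic} and \ref{sec:sparse} respectively.

\paragraph{A consequence for sparse PCA.} Let $X$ be a rank-one $d \times d$ matrix of norm about $\beta$, whose two factors are independent random sign vectors with about $k$ nonzero entries. Detection is possible but believed to be computationally hard when $k \ll \beta^2 \ll \min(k^2, d)$, see \cite{DKWB24}. We show that, up to logarithms, the number of adaptive measurements needed in this whole range is
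\[
d^2 k^2 / \beta^4 \,.
\]
In particular, when $k \gg \sqrt{d}$ this number falls from about $k^2$ to at most about $d$ (by the power method) as $\beta^2$ crosses a polylogarithmic window around $d$.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\op}$ for the operator norm, and $\|\cdot\|_{L^r}$ for the $L^r$ norm of a random variable. The letters $C$ and $C_p$ stand for constants that may change from line to line. The first is universal and the second depends only on $p$. We always assume $M \geq 4$ and $1 \leq N \leq M$, and we put
\[
h = \lceil \log_2 (N+1) \rceil \ \leq \ \ell = \lceil \log_2 (M+1) \rceil \,.
\]
The \emph{overlap} is $\omega = \langle X, X' \rangle$, where $X, X'$ are independent with law $\pi$. The \emph{energy} captured by an algorithm is the squared norm of the projection of $X$ on the span of its measurements.

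\section{From degree to number of measurements} \label{sec:results}
For $D, \lambda \geq 1$ define
\[
\LD(D, \lambda) = \sum_{1 \leq n \leq D} \frac{\lambda^n \, \E[\omega^n]}{n!} \,.
\]
All the terms are nonnegative. The quantity $1 + \LD(D,\lambda)$ is the squared norm of the degree-$D$ likelihood ratio for the signal $\sqrt{\lambda} X$ \cite{KWB19}. Thus $\LD(D,\lambda) \leq 1$ is the usual low-degree lower bound, with a factor $\lambda$ to spare. Our first result needs no other assumption.

\begin{theorem} \label{thm:general}
Assume that $\LD(D, 8) \leq 1$ and let $\epsilon = \|\omega\|_{L^4}$. Any algorithm with $N$ measurements has advantage at most
\[
\frac{68 \, h \, \epsilon \sqrt{N}}{D} + \sqrt{2 h^3 \epsilon} \,.
\]
The first term also bounds the probability, under $\P_1$, of capturing energy more than $D/24$.
\end{theorem}

If $\LD(D,\lambda) \leq 1$ and $D \geq 4$ then $\epsilon \leq 3/\lambda$, so the second term is small once $\lambda \gg h^3$. The energy bound also rules out estimation, since a unit vector output by the algorithm can be counted as one more measurement.

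As an example take $X = \beta v^{\otimes p}$, with $p \geq 3$ and $v$ uniform on the unit sphere of $\R^d$. Let $\delta = \beta^2 / d^{p/2}$ and assume $\delta = o(\log^{-3} d)$. One has $\|\omega\|_{L^n} \leq \delta (pn)^{p/2}$, so one can take $D$ of order $\delta^{-2/(p-2)}$. Hence order $\delta^{-2p/(p-2)} / \log^2 d$ measurements are necessary. When $\beta^2$ is a large constant times $d$ this is the size of the whole tensor, up to the logarithm. In this sense Theorem \ref{thm:general} cannot be improved in general.

It can be improved for isotropic priors. Let $\Sigma_j^0 = \E[X^{\otimes j} (X^{\otimes j})^{\top}]$, a matrix of size $M^j \times M^j$. Put
\[
\gamma = c_0 \, \ell^{-10} \,, \qquad \lambda_0 = 4 \ell / \gamma \,,
\]
where $c_0$ is a small universal constant fixed in Section \ref{sec:isotropic}. For $D \geq 4\ell$ and $1 \leq m \leq M$, we call $\pi$ \emph{$(D,m)$-regular} if
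\begin{equation} \label{eq:regular}
\LD(D, \lambda_0) \leq 1 \qquad \text{and} \qquad \|\Sigma_j^0\|_{\op} \leq \frac{\gamma^{j-1}}{m} \ \text{ for all odd } j \leq \ell \,.
\end{equation}

\begin{theorem} \label{thm:isotropic}
Let $\pi$ be $(D,m)$-regular. Let $\sigma \geq \max(1, N/m)$ be such that $\pi(\|Px\|^2 > \sigma) \leq M^{-2}$ for every fixed orthogonal projection $P$ of rank $N$. Any algorithm with $N$ measurements has advantage at most
\[
C \ell^{10} \frac{\sigma}{D} + C \ell^6 \sqrt{\frac{\sigma}{m}} \,.
\]
\end{theorem}

A fixed $N$-dimensional subspace captures energy at most $N/m$ on average. When $\sigma$ can be taken of this order, the first term says that about $mD$ measurements are needed.

\paragraph{Sparse rank-one signals.} Fix $p \geq 2$, and let $1 \leq k \leq d$, $M = d^p$ and $\rho = k/d$. Let
\begin{equation} \label{eq:sparse}
X = \mu \cdot v_1 \otimes \dots \otimes v_p \,,
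\end{equation}
where the entries of $v_1, \dots, v_p \in \R^d$ are independent, equal to $\pm 1$ with probability $\rho/2$ each, and $0$ otherwise. Define
\[
m = \frac{1}{\mu^2 \rho^p} \,, \qquad D_\star = \mu^{-2/(p-1)} \,, \qquad N_\star = m D_\star = \left( \frac{D_\star \, d}{k} \right)^p \,, \qquad a = 4p + 24 \,.
\]
Below, $o(1)$ refers to $d \to \infty$ with $p$ fixed, uniformly in the other parameters.

\begin{theorem} \label{thm:sparse}
Assume that $1 \leq D_\star \leq k / \log^3 d$ and $k^2/d \leq \max(1, D_\star / \log^a d)$.
\begin{enumerate}
\item There is a test with advantage $1 - o(1)$ that reads a fixed set of at most $C_p N_\star \log^{2p} d$ entries of $Y$.
\item Any adaptive algorithm with at most $N_\star / \log^{2a} d$ linear measurements has advantage $o(1)$, and captures energy at most $D_\star$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\paragraph{The range of parameters.} Up to logarithms, the first assumption says that individual entries of $X$ are hidden by the noise, and that the signal is above the statistical threshold. The second assumption always holds if $k \leq \sqrt{d}$. For $p=2$ it holds for every $k$ below the spectral threshold, again up to logarithms. In the symmetric versions of these models, $D_\star$ is essentially the logarithm of the best known running time \cite{DKWB24, CD21}. Theorem \ref{thm:sparse} shows that the same quantity governs algorithms with unlimited time.

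\paragraph{What remains open.} Theorem \ref{thm:sparseLB} below gives a lower bound for larger $k$ too, but for $p \geq 3$ and $k^2/d \gg D_\star$ it does not match $N_\star$. Symmetric spikes $v^{\otimes p}$ are covered by Theorem \ref{thm:general}, but we do not obtain sharp bounds for them at all signal strengths. Finally, our proofs use Gaussian noise and do not apply to planted clique.

\section{Arbitrary priors} \label{sec:censor}
In Section \ref{sec:designs} we switch the signal off when the algorithm is about to capture too much energy. Truncated likelihoods were used for a similar purpose in \cite{SER18}. Section \ref{sec:warmup} treats the easy case where the allowed energy is at most one. In Section \ref{sec:replicas} we show that low-degree hardness lets one raise it to order $D$.

\subsection{The censored experiment} \label{sec:designs}
By Gram--Schmidt we may assume that the measurements are orthonormal. By rotational invariance of $G$, the answers then have the form
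\begin{equation} \label{eq:answers}
y_t = \langle A_t, X \rangle + g_t \,,
\end{equation}
where the $g_t$ are i.i.d.\ standard Gaussians, independent of $X$ and of the private randomness. More generally, a \emph{design} is an adaptive rule for choosing the $A_t$, with answers \eqref{eq:answers}, such that the matrix $A$ with rows $A_1, \dots, A_N$ always satisfies $\|A\|_{\op} \leq 1$. The \emph{transcript} consists of the answers and the private randomness. Under $\P_0$ the answers are i.i.d.\ standard Gaussians.

Fix a design and a level $s > 0$. For $x \in \R^M$ define
\[
\tau(x) = \max \Big\{ 0 \leq t \leq N : \sum_{u \leq t} \langle A_u, x \rangle^2 \leq s \Big\} \,, \qquad b_t(x) = \langle A_t, x \rangle \, \mathbf{1}\{t \leq \tau(x)\} \,.
\]
The number $b_t(x)$ is determined before $y_t$ is seen, and $b(x) = (b_t(x))_{t \leq N}$ satisfies $\|b(x)\|^2 \leq s$. In the \emph{censored experiment} $\tP$ the answers are $y_t = b_t(X) + g_t$. The law of $X$ and the transcript under $\tP$ has density
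\[
Z(x) = \exp \Big( \sum_{t} b_t(x) y_t - \tfrac12 \|b(x)\|^2 \Big)
\]
with respect to $\pi \otimes \P_0$. We write
\[
\bar Z = \int Z \, d\pi \,, \qquad \Sigma_j = \int Z(x) \, x^{\otimes j} (x^{\otimes j})^{\top} \, d\pi(x) \,.
\]
Run the true and the censored experiments with the same $X$, the same $g_t$ and the same private randomness. If $\|AX\|^2 \leq s$ in the censored run, then the two transcripts coincide. Therefore $\P_1(\|AX\|^2 > s) \leq \tP(\|AX\|^2 > s)$, and
\begin{equation} \label{eq:advantage}
\text{advantage} \ \leq \ \tP(\|AX\|^2 > s) + \tfrac12 \sqrt{\E_0 (\bar Z - 1)^2} \,.
\end{equation}

\subsection{Warm-up: fewer than $m$ measurements} \label{sec:warmup}
\begin{lemma} \label{lem:warmup}
If $\|\Sigma_1^0\|_{\op} \leq 1/m$ and $N \leq m$, then both the advantage and the probability of capturing energy more than $1$ are at most $3 (N/m)^{1/4}$.
\end{lemma}

\begin{proof}
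Take $s = \sqrt{N/m}$. For each $x$ the variable $Z(x)^2 e^{-\|b(x)\|^2}$ is a likelihood ratio, so $\E_0 Z(x)^2 \leq e^s$. Hence $\E_0(\bar Z - 1)^2 \leq e^s - 1 \leq 2s$. Under $\pi \otimes \P_0$ the signal is independent of $A$, so the event $\|AX\|^2 > s$ has probability at most $N/(ms) = s$. By Cauchy--Schwarz its probability under $\tP$ is at most $\sqrt{e s}$. Now apply \eqref{eq:advantage}.
\end{proof}

\subsection{Removing the exponential loss} \label{sec:replicas}
The change of measure above costs $e^s$. We now replace this cost by a logarithm. For an integer $r \geq 2$ and a function $F$ of $x_1, \dots, x_r$ and of the transcript, let
\[
\nu(F) = \E_0 \int F \, \prod_{i=1}^r Z(x_i) \, d\pi(x_i) \,.
\]
Put $\omega_{ij} = \langle x_i, x_j \rangle$ and $R_{ij} = \langle b(x_i), b(x_j) \rangle$. The observed overlap $R_{12}$ is not bounded pointwise by $\omega_{12}$, but its even moments are. Indeed $\nu(R_{12}^n) = \E_0 [ \bar Z^{r-2} \| \int Z \, b^{\otimes n} d\pi \|^2 ]$, and the same formula holds for $\omega_{12}$ with $x$ in place of $b$. So by [Appendix \ref{app:dyadic}, Lemma \ref{lem:dyadic}(b)],
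\begin{equation} \label{eq:domination}
\nu(R_{12}^n) \leq h^2 \, \nu(\omega_{12}^n) \qquad \text{for all even } n \geq 0 \,.
\end{equation}

\begin{lemma} \label{lem:replica}
Assume that $\LD(D, 2r^2) \leq 1$ and $s = D/(6r^2)$. For any function $F$ of $x_1, \dots, x_r$ alone,
\[
\nu(|F|) \leq 8 h^2 \, \|F\|_{L^2(\pi^{\otimes r})} \,.
\]
\end{lemma}

\begin{proof}
Let $S = \sum_{i<j} R_{ij}$ and $\theta = r^2/2$. For fixed $x_1, \dots, x_r$, the variable $e^{-S} \prod_i Z(x_i)$ is the likelihood ratio of the experiment with answers $y_t = \sum_i b_t(x_i) + g_t$. It has mean one under $\P_0$, so $\nu(e^{-S} F^2) = \|F\|_{L^2(\pi^{\otimes r})}^2$. Since $|R_{ij}| \leq s$, this also shows that $V = \nu(e^{\theta |R_{12}|})$ is finite. Convexity and symmetry give $\nu(e^S) \leq V$. Thus by Cauchy--Schwarz
\begin{equation} \label{eq:CS}
\nu(|F|) \leq \sqrt{V} \, \|F\|_{L^2(\pi^{\otimes r})} \,.
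\end{equation}

We now use \eqref{eq:CS} to bound $V$ itself. If $|z| \leq \theta s = D/12$ and $n > D/2$, then $|z|^n / n! \leq (e/6)^n \leq 2^{-n}$. These terms sum to at most $1$, so for such $z$
\[
e^{|z|} \leq 2 \cosh z \leq 4 \sum_{0 \leq n \leq D/2, \ n \text{ even}} \frac{z^n}{n!} \,.
\]
For $n \leq D/2$ the low-degree assumption gives $\E[\omega^{2n}] \leq (2n)!/(2r^2)^{2n} \leq (n!)^2 / r^{4n}$. Take $z = \theta R_{12}$, and apply \eqref{eq:domination} followed by \eqref{eq:CS}:
\[
V \leq 4 h^2 \sqrt{V} \sum_{0 \leq n \leq D/2} \frac{\theta^n}{n!} \sqrt{\E[\omega^{2n}]} \leq 4 h^2 \sqrt{V} \sum_{n \geq 0} 2^{-n} \,.
\]
Hence $\sqrt{V} \leq 8h^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $r = 2$ and $s = D/24$. Lemma \ref{lem:replica} gives $\nu(1) \leq 8h^2$ and $\E_0 \|\Sigma_1\|^2 = \nu(\omega_{12}^2) \leq 8 h^2 \epsilon^2$. Since $\|A^{\top} A\| \leq \sqrt{N}$, Markov's inequality yields
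\[
\tP(\|AX\|^2 > s) \leq \frac{\E_0 \langle A^{\top} A, \Sigma_1 \rangle}{s} \leq \frac{24 \sqrt{8} \, h \, \epsilon \sqrt{N}}{D} \,.
\]
Next, using $\nu(e^{-R_{12}}) = 1$ and \eqref{eq:domination},
\[
\E_0 (\bar Z - 1)^2 = \nu(1 - e^{-R_{12}}) \leq \nu(R_{12}) \leq \sqrt{\nu(1) \, \nu(R_{12}^2)} \leq 8 h^3 \epsilon \,.
\]
The theorem follows from \eqref{eq:advantage}.
\end{proof}

\section{Isotropic priors} \label{sec:isotropic}
The last proof bounds $\Sigma_1$. To reach $mD$ measurements we bound the much smaller difference $\Sigma_1 - \Sigma_1^0$. The fluctuations of $\Sigma_j$ are controlled by $\Sigma_{j+1}$, so we argue by downward induction on $j$, starting from Lemma \ref{lem:replica} at $j = \ell$. We compare matrices in the positive semidefinite order, because upper bounds in that order are compatible with censoring.

Let $C_0 \geq 1$ be the constant of [Appendix \ref{app:martingale}, Lemma \ref{lem:martingale}], and set
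\[
r = 2 \ell^2 \,, \qquad s = \frac{D}{24 \ell^4} \,, \qquad K = 256 \, C_0^2 \, \ell^{10} \,, \qquad c_0 = \frac{1}{512 \, C_0^2} \,.
\]
Then $K \gamma = 1/2$, $s = D/(6r^2)$ and $\lambda_0 \geq 2r^2$.

\begin{lemma} \label{lem:covariance}
Let $\pi$ be $(D,m)$-regular and $\sigma \geq 1$. Consider a design such that $\pi(\|Ax\|^2 > \sigma) \leq M^{-2}$ for every possible value of $A$. Then
\begin{equation} \label{eq:covariance}
\E_0 (\bar Z - 1)^2 + \E_0 \|\Sigma_1 - \Sigma_1^0\|^2 \leq C \ell^{12} \frac{\sigma}{m} \,.
\end{equation}
Consequently, if $0 \preceq \Pi \preceq \mathrm{I}$ is a function of the transcript with trace at most $n$, then
\begin{equation} \label{eq:energy}
\tE \langle X, \Pi X \rangle \leq \frac{n}{m} + C \ell^6 \sqrt{\frac{n \sigma}{m}} \,.
\end{equation}
\end{lemma}

\begin{proof}
Note first that \eqref{eq:regular} gives $\|\omega\|_{L^{4\ell}} \leq 4\ell/\lambda_0 = \gamma$. For $1 \leq j \leq \ell$ put $\kappa_j = 2 \sigma \gamma^{j-2}/m$. Define $\eta_\ell = \gamma^\ell$ and $\eta_j = K (\kappa_{j+1} + \eta_{j+1})$ for $j < \ell$. Since $K\gamma = 1/2$ we have $\eta_j \leq \kappa_j + 2^{-\ell}$. As $2^{-\ell} \leq 1/m$, it follows that
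\begin{equation} \label{eq:eta}
\kappa_j + \eta_j \leq 9 K \sigma / m \,.
\end{equation}
Let $\Gamma_j = (\Sigma_j^0 + \eta_j \mathrm{I})^{-1/2}$ and $U_j = \|\Gamma_j \Sigma_j \Gamma_j\|_{\op}$, so that $\Sigma_j \preceq U_j (\Sigma_j^0 + \eta_j \mathrm{I})$. All moments of $U_j$ under $\P_0$ are finite, because $U_j$ is at most a constant times $\bar Z$.

\medskip \noindent \emph{Step 1: a bound for each transcript.} We claim that for $1 \leq j \leq \ell$ and any $w_1, \dots, w_N \in (\R^M)^{\otimes (j-1)}$,
\begin{equation} \label{eq:key}
\int Z \Big( \sum_t b_t(x) \langle w_t, x^{\otimes (j-1)} \rangle \Big)^2 d\pi \ \leq \ h^2 \, U_j \, (\kappa_j + \eta_j) \sum_t \|w_t\|^2 \,.
\end{equation}
For an interval $I \subset [N]$ let $T_I = \sum_{t \in I} A_t \otimes w_t$ and $e_I = \sum_{t \in I} \|w_t\|^2$. We have $\|T_I\|^2 \leq e_I$ since $\|A\|_{\op} \leq 1$. Let us check that
\begin{equation} \label{eq:prior}
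\int \langle T_I, x^{\otimes j} \rangle^2 d\pi \leq \kappa_j \, e_I \,.
\end{equation}
For odd $j$ this follows from \eqref{eq:regular}. For even $j$ let $E = \{x : \|Ax\|^2 > \sigma\}$. Outside $E$, Cauchy--Schwarz bounds the integrand by $\sigma \sum_{t \in I} \langle w_t, x^{\otimes (j-1)} \rangle^2$, whose integral is at most $\sigma \gamma^{j-2} e_I / m$ by \eqref{eq:regular}. The integral over $E$ is at most
\[
\|T_I\|^2 \, \Big\| \int_E x^{\otimes 2j} d\pi \Big\| \leq e_I \left( \pi(E)^2 \, \E[\omega^{4j}] \right)^{1/4} \leq e_I \, \gamma^j / M \,.
\]
This proves \eqref{eq:prior}. By the definition of $U_j$ we get $\int Z \langle T_I, x^{\otimes j} \rangle^2 d\pi \leq U_j (\kappa_j + \eta_j) e_I$. Summing over dyadic intervals with Lemma \ref{lem:dyadic}(a) gives \eqref{eq:key}.

\medskip \noindent \emph{Step 2: a stochastic integral.} Under $\P_0$ write $y_t = W_t - W_{t-1}$ for a Brownian motion $W$. Let $(\cF_u)$ be its filtration, enlarged by the private randomness. The martingale $Z_u(x) = \E_0[Z(x) | \cF_u]$ satisfies $dZ_u = Z_u \, b_{\lceil u \rceil} \, dW_u$, and $b_t(x)$ is $\cF_{t-1}$-measurable. Hence, for any fixed polynomial map $\Phi$,
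\begin{equation} \label{eq:ito}
\int (Z - 1) \Phi \, d\pi = \int_0^N \E_0[B_{\lceil u \rceil} | \cF_u] \, dW_u \,, \qquad \text{where } B_t = \int Z \, b_t \, \Phi \, d\pi \,.
\end{equation}

\medskip \noindent \emph{Step 3: the induction.} We show that $\|U_j\|_{L^r} \leq 2$ under $\P_0$ for all $1 \leq j \leq \ell$. By Lemma \ref{lem:replica} and $8h^2 \leq 2^r$,
\[
\E_0 \|\Sigma_\ell\|^r = \nu \Big( \prod_{i=1}^{r/2} \omega_{2i-1,2i}^{2\ell} \Big) \leq 8h^2 \, \E[\omega^{4\ell}]^{r/4} \leq (2 \gamma^\ell)^r \,.
\]
Since $U_\ell \leq \|\Sigma_\ell\| / \eta_\ell$, this is the case $j = \ell$. The same lemma with $F = 1$ gives $\|\bar Z\|_{L^r} \leq 2$.

For $j < \ell$ use \eqref{eq:ito} with $\Phi = \phi \phi^{\top}$, where $\phi(x) = \Gamma_j x^{\otimes j}$. For a unit vector $z$,
\[
\sum_t \|B_t z\|^2 = \sup_{\sum_t \|w_t\|^2 = 1} \Big( \int Z \, \langle z, \phi \rangle \sum_t b_t \langle \Gamma_j w_t, x^{\otimes j} \rangle \, d\pi \Big)^2 \leq U_j \cdot h^2 \, U_{j+1} \, \frac{\kappa_{j+1} + \eta_{j+1}}{\eta_j} \,,
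\]
by Cauchy--Schwarz, \eqref{eq:key} and $\|\Gamma_j\|_{\op}^2 \leq 1/\eta_j$. In other words $\|\sum_t B_t^2\|_{\op} \leq h^2 U_j U_{j+1} / K$. The matrices have dimension $M^j \leq 2^r$, and $\|\Gamma_j \Sigma_j^0 \Gamma_j\|_{\op} \leq 1$. So Lemma \ref{lem:martingale} gives
\[
\|U_j\|_{L^r} \leq 1 + \frac{2 C_0 r^2 h}{\sqrt{K}} \, \big\| \sqrt{U_j U_{j+1}} \big\|_{L^r} \leq 1 + \frac12 \sqrt{\|U_j\|_{L^r} \|U_{j+1}\|_{L^r}} \,.
\]
If $\|U_{j+1}\|_{L^r} \leq 2$, this forces $\|U_j\|_{L^r} \leq 2$.

\medskip \noindent \emph{Step 4: conclusion.} Use \eqref{eq:ito} with $\Phi(x) = x^{\otimes (j-1)}$ for $j \in \{1, 3\}$. By duality, Cauchy--Schwarz and \eqref{eq:key}, we have $\sum_t \|B_t\|^2 \leq \bar Z \, h^2 U_j (\kappa_j + \eta_j)$. It\^o's isometry and Jensen's inequality then give
\[
\E_0 \Big\| \int (Z-1) \, x^{\otimes (j-1)} d\pi \Big\|^2 \leq \E_0 \sum_t \|B_t\|^2 \leq 4 h^2 (\kappa_j + \eta_j) \,.
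\]
Together with \eqref{eq:eta} this is \eqref{eq:covariance}. Finally $\tE \langle X, \Pi X \rangle = \E_0 \langle \Pi, \Sigma_1^0 \rangle + \E_0 \langle \Pi, \Sigma_1 - \Sigma_1^0 \rangle$ and $\|\Pi\| \leq \sqrt{n}$, which gives \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:isotropic}]
Apply \eqref{eq:energy} with $\Pi = A^{\top} A$ and $n = N$. Since $N/m \leq \sigma$, Markov's inequality gives
\begin{equation} \label{eq:escape}
\tP(\|AX\|^2 > s) \leq C \ell^{10} \sigma / D \,.
\end{equation}
Insert this and \eqref{eq:covariance} into \eqref{eq:advantage}.
\end{proof}

\section{Sparse rank-one signals} \label{sec:sparse}
From now on $X$ is given by \eqref{eq:sparse}, so that $\Sigma_1^0 = \mathrm{I}/m$ and $\ell$ is of order $\log d$. We assume that $d$ is large enough in terms of $p$.

\subsection{Reading one block}
The upper bound is the familiar combination of subsampling and exhaustive search, as in \cite{RS20, HMP24}.

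\begin{proof}[Proof of Theorem \ref{thm:sparse}, part 1]
Let $q = \lceil D_\star \log^2 d \rceil$ and $n = \lceil 2qd/k \rceil \leq d$. Read the block $[n]^p$, which has at most $C_p N_\star \log^{2p} d$ entries. Accept if there are $u_1, \dots, u_p \in \{0, \pm 1\}^n$, each with $q$ nonzero entries, such that
\[
q^{-p/2} \langle Y, u_1 \otimes \dots \otimes u_p \rangle \geq z := \mu q^{p/2} / 2 \,.
\]
We have $z^2 = q (q/D_\star)^{p-1}/4 \geq q \log^2 (d) / 4$. Under $\P_0$ the test therefore accepts with probability at most $(2d)^{pq} e^{-z^2/2} = o(1)$. Under $\P_1$, with probability at least $1 - p e^{-q/4}$, each $v_i$ has at least $q$ nonzero entries in $[n]$. Taking $u_i$ to be the restriction of $v_i$ to $q$ of these entries gives a statistic with law $\mathcal{N}(2z, 1)$.
\end{proof}

\subsection{The lower bound}
Theorem \ref{thm:isotropic} does not apply directly with $\sigma$ close to $N/m$. A subspace that contains a whole slice of $Y$ captures an unusual amount of energy when that slice meets the support of $X$, and this has probability about $\rho$, which exceeds $M^{-2}$. We will delete heavily measured slices from the measurements, and then use \eqref{eq:energy} to show that they rarely contain any signal.

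\begin{theorem} \label{thm:sparseLB}
Assume that $1 \leq D_\star \leq k$, and let $D \geq 1$ satisfy
\begin{equation} \label{eq:degree}
\mu^4 D^{p-2} (k^2/d + D)^p \leq \log^{-a} d \,.
\end{equation}
Any algorithm with $N \leq m D / \log^a d$ measurements has advantage $o(1)$, and captures energy at most $D$ with probability $1 - o(1)$.
\end{theorem}

\begin{proof}
If $N \leq m / \log d$ we use Lemma \ref{lem:warmup}. So assume $N > m / \log d$, which implies $D \geq \log^{a-1} d$. From \eqref{eq:degree} and $D_\star \leq k$ we also get
\begin{equation} \label{eq:sizes}
D \leq k \qquad \text{and} \qquad D \log^{a/2} d \leq \mu^{-2} \leq m \leq M \,.
\end{equation}

\medskip \noindent \emph{Step 1: the law of $\ell X$ is $(D, m/\ell^2)$-regular.} Let $\alpha = k^2/d$. The inner product $\xi$ of two independent copies of $v_1$ is a sum of $Q$ random signs, where $Q$ is binomial with mean $\alpha$. Thus
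\[
\E[\xi^{2j}] \leq (2j)^{j-1} \E[Q^j] \leq \alpha \, \big( 2j (\alpha + j) \big)^{j-1} \,.
\]
The overlap $\omega$ of $X$ is $\mu^2$ times a product of $p$ independent copies of $\xi$. Its odd moments vanish. With $f(n) = \mu^2 (n (\alpha + n))^{p/2}$ and $\mu^4 \alpha^p = M/m^2$, its even moments satisfy
\begin{equation} \label{eq:moments}
\E[\omega^{2j}] \leq \frac{M}{m^2} f(2j)^{2j-2} \leq f(2j)^{2j} \,.
\end{equation}
The ratio $f(n)/n$ is increasing and $a/2 \geq 16$, so \eqref{eq:degree} gives $\ell^2 f(n) \leq n / (2e\lambda_0)$ for $n \leq D$. For the signal $\ell X$, the $n$-th term of $\LD(D, \lambda_0)$ is therefore at most $2^{-n}$. This is the first half of \eqref{eq:regular}.

Now let $j \leq \ell < d$ be odd. The matrix $\E[v_1^{\otimes j} (v_1^{\otimes j})^{\top}]$ is block diagonal when each index in $[d]^j$ is classified by the set $O$ of values that it takes an odd number of times. Blocks with the same $|O|$ are equal up to relabeling, and $1 \leq |O| < d$. So every eigenvalue has multiplicity at least $d$, and the top eigenvalue of $\Sigma_j^0$ has multiplicity at least $M$. Since $\|\Sigma_j^0\|^2 = \E[\omega^{2j}]$, we get from \eqref{eq:moments}
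\[
\ell^{2j} \|\Sigma_j^0\|_{\op} \leq \frac{\ell^2}{m} \big( \ell^2 f(2j) \big)^{j-1} \leq \frac{\ell^2}{m} \gamma^{j-1} \,,
\]
which is the second half of \eqref{eq:regular} for $\ell X$.

\medskip \noindent \emph{Step 2: pruning the measurements.} For a nonempty $J \subset [p]$, a \emph{box of type $J$} is a subset of $[d]^p$ obtained by fixing the coordinates in $J$. Let $\Lambda = \ell^{2p+12}$. Given the orthonormal measurements $A_1, \dots, A_t$ proposed by the algorithm, call a box $\mathcal{B}$ of type $J$ \emph{heavy at time $t$} if
\[
\sum_{u \leq t} \sum_{i \in \mathcal{B}} A_{u,i}^2 > \Lambda N \rho^{|J|} \,.
\]
Let $\widehat A_t$ be $A_t$ with zeros on all boxes that are heavy at time $t$. The pruned algorithm measures $\widehat A_t$ and uses the answer as if it were the answer to $A_t$. A heavy box stays heavy, so $\|\widehat A\|_{\op} \leq \ell$ by Lemma \ref{lem:dyadic}(c). Thus $\widehat A / \ell$ is a design, and we apply it to the signal $\ell X$.

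Fix a value of $\widehat A$ and let $c_i = \sum_t \widehat A_{t,i}^2$. The sum of $c_i$ over any box of type $J$ is at most $\Lambda N \rho^{|J|}$. This also holds for $J = \emptyset$, where the box is $[d]^p$. Let $X \sim \pi$ and $F = \sum_i c_i \mathbf{1}\{X_i \neq 0\}$. Expand $\E[F^n]$ as a sum over $n$ indices, and fix the first $n-1$ of them. Let $J$ be the set of modes in which the last index repeats a coordinate of an earlier one. Given that the earlier indices are in the support of $X$, the last one is in it with probability $\rho^{p-|J|}$. Moreover it lies in one of at most $(n-1)^{|J|}$ boxes of type $J$. Summing over $J$ gives $\E[F^n] \leq n^p \Lambda N \rho^p \, \E[F^{n-1}]$, and so $\|F\|_{L^n} \leq n^p \Lambda N \rho^p$.

Given the supports of the $v_i$, each $\langle \widehat A_t, X \rangle$ is a polynomial of degree $p$ in independent signs, and the second moments of these polynomials sum to $\mu^2 F$. Bonami's inequality $\|g\|_{L^{2n}}^2 \leq (2n-1)^p \|g\|_{L^2}^2$ for such polynomials \cite[Theorem 9.21]{OD14}, together with the triangle inequality, yields
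\[
\big\| \|\widehat A X\|^2 \big\|_{L^n} \leq (2n^2)^p \Lambda N / m \,.
\]
Take $n = 2\ell$. By Markov's inequality, the assumption of Lemma \ref{lem:covariance} holds with
\[
\sigma = 2 (8 \ell^2)^p \Lambda N / m \ \geq \ \max(1, \ell^2 N/m) \,.
\]
Let $\tP$ be the censored experiment for this design. We have $\sigma \leq C_p \ell^{4p+12} D / \log^a d \leq C_p D / \ell^{12}$. So \eqref{eq:escape}, \eqref{eq:covariance} and \eqref{eq:sizes} give
\begin{equation} \label{eq:prunedsmall}
\tP(\|\widehat A X\|^2 > s) = o(1) \,, \qquad \E_0 (\bar Z - 1)^2 \leq C \ell^{14} \sigma / m = o(1) \,.
\end{equation}

\medskip \noindent \emph{Step 3: heavy boxes miss the signal.} Fix a nonempty $J$. Let $\Pi_J$ be the coordinate projection on the boxes of type $J$ that are heavy at time $N$. There are at most $1/(\Lambda \rho^{|J|})$ of them, so $\Pi_J$ has trace at most $n_J = M / (\Lambda k^{|J|})$. The columns of $A$ have norm at most one, so a heavy box of type $J$ can exist only if $\Lambda N \rho^{|J|} < d^{p-|J|}$, that is $N < n_J$. In that case \eqref{eq:energy}, applied to $\ell X$ with parameter $m/\ell^2$, gives
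\[
\tE \|\Pi_J X\|^2 \leq \frac{n_J}{m} + C \ell^5 \sqrt{\frac{n_J \sigma}{m}} \leq C_p \, \ell^{p+5} \sqrt{\Lambda} \ \frac{n_J}{m} \,.
\]
Except with probability $p e^{-k/8} = o(1)$, every $v_i$ has at least $k/2$ nonzero entries. On that event, $\Pi_J X \neq 0$ implies
\[
\|\Pi_J X\|^2 \geq \mu^2 (k/2)^{p-|J|} \geq 2^{-p} \Lambda \, \frac{n_J}{m} \,.
\]
By Markov's inequality, $\tP(\Pi_J X \neq 0) \leq C_p / \ell + o(1)$.

With probability $1 - o(1)$ under $\tP$, then, no censoring occurs and $X$ vanishes on all heavy boxes. On this event every answer equals $\langle A_t, X \rangle + g_t$. By induction on $t$, the original algorithm run with the same signal, noise and private randomness has the same transcript, and it captures energy at most $s \leq D$. Under $\P_0$ the two algorithms have identically distributed transcripts. The advantage is thus at most $o(1) + \frac12 \sqrt{\E_0(\bar Z - 1)^2}$, which is $o(1)$ by \eqref{eq:prunedsmall}.
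\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}, part 2]
Let $D = D_\star / \log^a d$, so that $N \leq mD / \log^a d$. If $D < 1$, apply Lemma \ref{lem:warmup}. Otherwise $k^2/d \leq D$, and the left side of \eqref{eq:degree} is at most $2^p (D/D_\star)^{2p-2} \leq \log^{-a} d$. Theorem \ref{thm:sparseLB} then applies.
\end{proof}

\appendix
\section{Results on dyadic truncation} \label{app:dyadic}
We use the decomposition behind the Rademacher--Menshov inequality. For $0 \leq l < h$ let $\cD_l$ be the family of intervals $\{i 2^l + 1, \dots, (i+1) 2^l\}$ contained in $[N]$. For $0 \leq \tau \leq N$, the binary expansion of $\tau$ writes $\{1, \dots, \tau\}$ as a disjoint union of sets $I_l(\tau) \in \cD_l \cup \{\emptyset\}$, one for each $l$.

\begin{lemma} \label{lem:dyadic}
Let $A \in \R^{N \times M}$ with $\|A\|_{\op} \leq 1$.
\begin{itemize}
\item[(a)] For real $c_1, \dots, c_N$ and any $\tau$, one has $(\sum_{t \leq \tau} c_t)^2 \leq h \sum_l \sum_{I \in \cD_l} (\sum_{t \in I} c_t)^2$.
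\item[(b)] Let $\zeta$ be a finite, compactly supported positive measure on $\R^M$, and let $\tau : \R^M \to \{0, \dots, N\}$ be measurable. Let $b(x)$ be $Ax$ with the coordinates after $\tau(x)$ set to zero. Then $\| \int b^{\otimes n} d\zeta \| \leq h \| \int x^{\otimes n} d\zeta \|$ for all even $n$.
\item[(c)] Let $\widehat A$ be obtained from $A$ by setting to zero, in each column $i$, the entries after some row $\tau(i)$. Then $\|\widehat A\|_{\op} \leq h$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Cauchy--Schwarz over the $h$ sets $I_l(\tau)$.

In (b) we may assume $n \geq 2$. For $I \in \cD_l$ let $E_I$ be the projection on the coordinates $(t_1, \dots, t_n)$ whose maximum lies in $I$, and let $w_I = \int \mathbf{1}\{I_l(\tau(x)) = I\} \, x^{\otimes n} d\zeta$. Then
\[
\int b^{\otimes n} d\zeta = \sum_l \sum_{I \in \cD_l} E_I A^{\otimes n} w_I \,.
\]
For fixed $l$ the terms are orthogonal. The squared norm of their sum is thus at most
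\[
\sum_{I \in \cD_l} \|w_I\|^2 \leq \iint \langle x, x' \rangle^n \, d\zeta \, d\zeta = \Big\| \int x^{\otimes n} d\zeta \Big\|^2 \,,
\]
where we used $\langle x, x' \rangle^n \geq 0$. Now apply the triangle inequality over $l$.

For (c), write $\widehat A$ as a sum of $h$ matrices, where the $l$-th keeps the entries $(t,i)$ with $t \in I_l(\tau(i))$. Each of them is made of submatrices of $A$ with disjoint rows and disjoint columns, so it has operator norm at most one.
\end{proof}

\section{Results on matrix martingales} \label{app:martingale}
For a random symmetric matrix $H$ and $r \geq 2$ write $[H]_r = (\E \, \mathrm{Tr} |H|^r)^{1/r}$. We use the noncommutative Burkholder--Gundy and Stein inequalities of Pisier and Xu \cite{PX97}, with the order of the constants given in \cite{Ran02, JX05}. For symmetric martingale differences $d_i$, arbitrary random symmetric matrices $x_i$, and a filtration $(\mathcal{G}_i)$, they state that
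\begin{align}
\Big[ \sum_i d_i \Big]_r &\leq C r \Big[ \Big( \sum_i d_i^2 \Big)^{1/2} \Big]_r \,, \label{eq:BG} \\
\Big[ \Big( \sum_i \E[x_i | \mathcal{G}_i]^2 \Big)^{1/2} \Big]_r &\leq C r \Big[ \Big( \sum_i x_i^2 \Big)^{1/2} \Big]_r \,. \label{eq:Stein}
\end{align}

\begin{lemma} \label{lem:martingale}
Let $W$ be a Brownian motion in a filtration $(\cF_u)$. Let $B_1, \dots, B_N$ be random symmetric $n \times n$ matrices with finite moments of all orders, not necessarily adapted. Put $H = \int_0^N \E[B_{\lceil u \rceil} | \cF_u] \, dW_u$. There is a universal constant $C_0 \geq 1$ such that for all $r \geq 2$,
\[
\big\| \|H\|_{\op} \big\|_{L^r} \leq C_0 \, r^2 \, n^{1/r} \, \Big\| \big\| \textstyle\sum_t B_t^2 \big\|_{\op}^{1/2} \Big\|_{L^r} \,.
\]
\end{lemma}

\begin{proof}
Let $1/\delta$ be an integer. For $1 \leq i \leq N/\delta$ put $G_i = \E[B_{\lceil i\delta \rceil} | \cF_{(i-1)\delta}]$ and $d_i = G_i (W_{i\delta} - W_{(i-1)\delta})$. By orthogonality of martingale increments, both $\sum_i d_i - H$ and $\sum_i (d_i^2 - \delta G_i^2)$ tend to zero in $L^2$ as $\delta \to 0$. By the scalar Burkholder inequality they are bounded in every $L^q$, so they tend to zero in every $L^q$. Apply \eqref{eq:BG} to the $d_i$, apply \eqref{eq:Stein} to $x_i = \sqrt{\delta} \, B_{\lceil i\delta \rceil}$, and let $\delta \to 0$. This gives $[H]_r \leq C r^2 [(\sum_t B_t^2)^{1/2}]_r$. The lemma follows from $\|x\|_{\op}^r \leq \mathrm{Tr}|x|^r \leq n \|x\|_{\op}^r$.
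\end{proof}

\end{document}
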